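\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amsfonts,cite}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On the Optimality of the DD Algorithm\\for Arbitrary Test Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study noiseless nonadaptive group testing with $k = \Theta(n^\theta)$ uniformly random defectives and an arbitrary test design. With a suitable design, the definite defectives (DD) algorithm is known to achieve the capacity for $\theta \geq 1/2$. We prove that no design allows it to do so for $1/3 \leq \theta < 1/2$. Our upper bound on the rate is explicit, and as $\theta$ increases to $1/2$ it removes half of the gap between the capacity and the best known rate for DD. For $\theta > 1/2$ we prove a result in the opposite direction. On every design with at most $n$ tests for which some algorithm recovers the defective set with high probability, DD, SCOMP and linear programming misclassify only $O((n/k)\ln^4 n) = o(k)$ items with high probability.
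\end{abstract}

\section{Introduction}

In group testing, a small number of defective items must be found within a large population. A test is applied to a pool of items, and is positive exactly when the pool includes a defective. In the nonadaptive problem all the pools, which together form the \emph{design}, are fixed before any outcome is seen. A \emph{detection algorithm} then estimates the defective set from the outcomes. See \cite{survey} for a survey.

Aldridge \cite{aldridge} asked when simple detection algorithms do as well as the best possible one. He considered the DD and SCOMP algorithms of Aldridge, Baldassini and Johnson \cite{ABJ}, and linear programming (LP) \cite{mal}. For Bernoulli designs, all three have the optimal rate once the number of defectives exceeds the square root of the number of items. The same square-root condition later appeared for near-constant column weight designs \cite{JAS,CGHL1,CGHL2}. Each time it came out of a calculation for one random design. This leaves two questions. Could a cleverer design keep DD optimal below the square root? And above the square root, is the good performance of DD special to these designs? We address both with no assumption on the structure of the design.

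We use the notation of \cite{aldridge}. The numbers of items, defectives and tests are $n$, $k$ and $T$, with $k = \Theta(n^\theta)$ for a fixed $\theta \in (0,1)$. The defective set $\K$ is uniform among the sets of size $k$. We write $\T(i)$ for the set of tests containing item $i$, and $\T(S) = \bigcup_{i \in S} \T(i)$, so the positive tests are $\T(\K)$. Throughout,
\[ L = \ln n, \qquad \beta = \frac{1-\theta}{\theta}, \]
entropies are in nats, and `with high probability' means with probability tending to $1$ as $n \to \infty$.

\begin{definition}
The \emph{rate} of a design is $\log_2 \binom nk / T$. A rate $R$ is \emph{achievable} by a detection algorithm if there is a sequence of designs, of rate at least $R$ for large $n$, on which the algorithm outputs $\K$ with high probability. We write $R^*_{\mathrm{DD}}$ for the supremum of the rates achievable by DD, and $C$ for the supremum over all algorithms, the \emph{capacity}.
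\end{definition}

A random design can be replaced by its best realisation, so we take designs to be deterministic. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL1,CGHL2} proved that
\begin{equation} \label{cap}
  C = \min\{1,\, \beta \ln 2\} ,
\end{equation}
which equals the counting bound $1$ for $\theta \leq 0.409$. Johnson, Aldridge and Scarlett \cite{JAS} used the near-constant column weight design to show that
\begin{equation} \label{ddlow}
  R^*_{\mathrm{DD}} \geq \min\{1, \beta\} \ln 2 .
\end{equation}
Hence $R^*_{\mathrm{DD}} = C$ for $\theta \geq 1/2$. For $\theta < 1/2$, converse bounds for DD are available for Bernoulli designs \cite{aldridge,SJ} and for the near-constant column weight design \cite{CGHL1}. These do not settle the matter for other designs, and the choice of design can matter a great deal: the efficient algorithm that attains \eqref{cap} in \cite{CGHL2} relies on a specially built, spatially coupled design.

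Our first result (Theorem \ref{ddthm}) is an upper bound on $R^*_{\mathrm{DD}}$ that lies strictly below $C$ for all $\theta \in [1/3, 1/2)$. So the interval $[1/2,1)$ on which DD achieves the capacity cannot be extended to the left by any choice of design.

Our second result (Theorem \ref{mainthm} and Corollary \ref{cor}) compares algorithms on one and the same design, which may be far from capacity or subject to any constraints. For $\theta > 1/2$, if the design has at most $n$ tests and permits exact recovery at all, then DD, SCOMP and LP make only $o(k)$ mistakes on it. We show by example that, for DD, this fails for every $\theta < 1/2$.

\section{DD is suboptimal on every design\\for $1/3 \leq \theta < 1/2$}

Call an item a \emph{possible defective} if all its tests are positive. A test is \emph{private} for item $i$ if $i$ is the only possible defective in it. An item with a private test is a \emph{definite defective}, and the DD algorithm \cite{ABJ} outputs the definite defectives. Thus DD succeeds exactly when every defective has a private test.

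For $\alpha > 0$, define
\[
  \Gamma(\alpha) = \sup_{\substack{u > 0 \\ 0 < z \leq 1}} \Big\{ -u \ln\big(1 - (1-z)\ee^{-u}\big) + \alpha \ln z \Big\} .
\]
We have $0 \leq \Gamma(\alpha) \leq \ln^2 2$, by the standard inequality $-u\ln(1-\ee^{-u}) \leq \ln^2 2$.

\begin{theorem} \label{ddthm}
Let $\theta < 1/2$. For any $\alpha, \lambda > 0$, put $G = \max\{\beta\,\Gamma(\alpha),\, \Gamma(\alpha) + \lambda\alpha\}$. Then, over all test designs,
\begin{equation} \label{newbd}
  R^*_{\mathrm{DD}} \leq \frac{1}{\ln 2} \Big( \sqrt{G} + \ee^{-\lambda/2} \Big)^2 .
\end{equation}
In particular, $R^*_{\mathrm{DD}} < C$ for $1/3 \leq \theta < 1/2$. Moreover, as $\theta$ increases to $1/2$,
\begin{equation} \label{half}
  R^*_{\mathrm{DD}} - \ln 2 \leq \big(\tfrac12 + o(1)\big)(C - \ln 2) .
\end{equation}
\end{theorem}

Table \ref{tab} gives some values. The bound does not meet the lower bound $\ln 2 = 0.693$, so the exact value of $R^*_{\mathrm{DD}}$ is not determined here. Nor do we claim any improvement on the counting bound for $\theta < 1/3$.

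\begin{table}
\caption{Upper bounds on $R^*_{\mathrm{DD}}$ from \eqref{newbd} and \eqref{gammabd}}\label{tab}
\begin{center}
\begin{tabular}{c|ccccc}
$\theta$ & $1/3$ & $0.35$ & $0.40$ & $0.45$ & $0.48$ \\ \hline
$\alpha$ & $0.049$ & $0.042$ & $0.023$ & $0.009$ & $0.003$ \\
$\lambda$ & $6.3$ & $6.6$ & $8.3$ & $10.7$ & $12.8$ \\ \hline
Upper bound & $0.995$ & $0.964$ & $0.864$ & $0.775$ & $0.725$ \\
Capacity $C$ & $1$ & $1$ & $1$ & $0.847$ & $0.751$
\end{tabular}
\end{center}
\end{table}

It is natural to try to count possible defectives. The correlation argument of M\'ezard and Toninelli \cite{MT} shows that their expected number is large at any rate above $\ln 2$. But in a general design this expectation may come from rare events, or from items crowded into a few tests, and DD is harmed by neither.

We instead follow the idea in \cite{aldridge} of counting only information that DD can use. Suppose DD finds the defective $X$, and let $V$ be any set of positive tests that contains $\T(X)$. Then $X$ is determined by $V$ and the name of one private test. So we look for a set $V$ that says little about $X$, and we build it in two parts.
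\begin{enumerate}
  \item Among $k$ defectives, some will experience events of probability nearly as small as $1/k$. We choose $X$ to be a defective most of whose tests happen to contain other defectives. This part costs at most about $\ln k$ nats.
  \item The few remaining tests of $X$ are hidden among small subsets of the tests of other defectives. These subsets are drawn to have exactly the same distribution, so their union can be handled by symmetry.
\end{enumerate}

\subsection{Covering most of an item's tests}

We use Harris's inequality \cite{harris}: nonnegative increasing functions of independent random variables are positively correlated. It is used in \cite{MT,linear,CGHL2} to bound the probability that all the tests of an item are covered. We need a bound for covering all but a prescribed number.

Let $S$ be a random set containing each item independently, and suppose test $t$ contains no item of $S$ with probability $\ee^{-u_t}$, where $u_t > 0$. Call $t$ \emph{light} if $u_t \leq \sqrt L$. Put
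\[ W_i = \sum_{t \in \T(i)} \frac{1}{u_t}, \qquad g = \lceil L^{4/5} \rceil , \]
and let $E_i$ be the event that $|\T(i) \setminus \T(S)| \leq \alpha W_i + g$. From now on $\alpha$ is fixed and $\Gamma = \Gamma(\alpha)$.

\begin{lemma} \label{cover}
If item $i$ is in at most $L^3$ tests, of which at most $L^{8/5}$ are light, then
\[ \PP(E_i) \geq \exp\big(-\Gamma W_i - o(L)\big) , \]
where the $o(L)$ term depends only on $n$.
\end{lemma}

\begin{IEEEproof}
Divide the light tests of $i$ into $g$ groups $F_1, \dots, F_g$, each of size at most $g$. Let $V_j = |F_j \setminus \T(S)|$, and put $b_j(m) = -\ln \PP(V_j \leq m)$ for $m = 0, \dots, g$. For $y \geq 0$, Harris's inequality and the definition of $\Gamma$ give
\begin{align*}
  \EE\, \ee^{-yV_j} &\geq \prod_{t \in F_j} \big(1 - (1-\ee^{-y})\ee^{-u_t}\big) \\
   &\geq \exp\bigg( -(\Gamma + \alpha y) \sum_{t \in F_j} \frac1{u_t} \bigg).
\end{align*}
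Also $\EE\, \ee^{-yV_j} \leq (g+1) \max_m \ee^{-b_j(m) - ym}$. For $\mathbf m \in \{0,\dots,g\}^g$, write $B(\mathbf m) = \sum_j b_j(m_j)$ and $|\mathbf m| = \sum_j m_j$. Then, for every $y \geq 0$,
\begin{equation} \label{dual}
  \min_{\mathbf m} \big\{ B(\mathbf m) + y|\mathbf m| \big\} \leq (\Gamma + \alpha y) W_i + g\ln(g+1) .
\end{equation}

We claim that some $\mathbf m$ satisfies
\begin{equation} \label{primal}
  |\mathbf m| \leq \alpha W_i + g, \qquad B(\mathbf m) \leq \Gamma W_i + g \ln(g+1) .
\end{equation}
The argument is of Shapley--Folkman type. If $\alpha W_i \geq g^2$, take $\mathbf m = (g,\dots,g)$, for which $B(\mathbf m) = 0$. Otherwise, follow the minimisers in \eqref{dual} as $y$ increases. The vector $(g,\dots,g)$ is a minimiser at $y = 0$, and $(0,\dots,0)$ is one for large $y$. The minimiser changes at finitely many values of $y$, and at each of these both the old and the new vector are minimisers. The objective is a sum over coordinates, so each change can be made one coordinate at a time, passing only through minimisers. Every such step alters $|\mathbf m|$ by at most $g$. Hence, for some $y$, there is a minimiser with $\alpha W_i \leq |\mathbf m| \leq \alpha W_i + g$. By \eqref{dual}, it satisfies \eqref{primal}.

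The tests of $i$ that are not light all lie in $\T(S)$ with probability at least $1 - L^3 \ee^{-\sqrt L}$, which exceeds $1/2$ for large $n$. This event and the events $\{V_j \leq m_j\}$ are increasing, and together they imply $E_i$. By Harris's inequality again, $\PP(E_i) \geq \frac12 \ee^{-B(\mathbf m)}$. Since $g \ln(g+1) = o(L)$, the lemma follows.
\end{IEEEproof}

\subsection{The rate bound}

Suppose DD succeeds for a given design and defective set. Then it still succeeds after any of the following operations: replacing the defective set by a subset, deleting items from the problem, or deleting tests that are empty or contain at least two defectives. Indeed, no new possible defective is created, and each remaining defective keeps its private test. We refer to this as \emph{monotonicity}.

\begin{IEEEproof}[Proof of \eqref{newbd}]
Take a sequence of designs on which DD succeeds with high probability. We may assume that the rates are bounded away from $0$, so $T = O(kL)$. Fix $\epsilon \in (0,1)$ and $\delta \in (0,1/2)$.

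\emph{Step 1: Preparing the design.} This step follows \cite[Section 3.2]{CGHL2}. Let $p = (1 - 1/L)k/n$. Let $S$ and $S'$ be independent random sets, containing each item independently with probabilities $1 - \ee^{-(1-\epsilon)p}$ and $1 - \ee^{-\epsilon p}$ respectively. With high probability $|S \cup S'| \leq k$, so $S \cup S'$ can be coupled to lie inside $\K$ with high probability. By monotonicity, DD succeeds with high probability on the defective set $S \cup S'$.

A test with more than $2L/p$ items contains fewer than two items of $S \cup S'$ with probability $O(L n^{-2})$. Delete all such tests. The remaining tests have total size $O(nL^2)$, so $O(n/L)$ items are in more than $L^3$ of them. Delete these items, and then any empty tests. DD still succeeds with high probability.

Let $w_t$ be the size of test $t$ in the resulting design. We apply Lemma \ref{cover} to $S$, so that $u_t = (1-\epsilon) p w_t$. Then
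\begin{equation} \label{sumW}
  p \sum_i W_i = p \sum_t \frac{w_t}{u_t} \leq \frac{T}{1-\epsilon} .
\end{equation}
The light tests have total size $O(nL^{3/2})$, so only $o(n)$ items are in more than $L^{8/5}$ light tests. Let $\A$ be the set of items that are in at most $L^{8/5}$ light tests and have $\Gamma W_i \leq (1-2\delta)\ln k$. There are $n - |\A| - o(n)$ items with $\Gamma W_i > (1-2\delta) \ln k$, and $\ln(n/k) \sim \beta \ln k$, so
\begin{equation} \label{high}
  p\,(n - |\A|) \ln \frac nk \leq \frac{\beta \Gamma}{1 - 2\delta}\, p \sum_{i \notin \A} W_i + o(kL) .
\end{equation}
The main task is to prove the companion bound
\begin{equation} \label{low}
  p\,|\A| \ln \frac nk \leq (\Gamma + \lambda\alpha)\, p \sum_{i \in \A} W_i + \frac{\ee^{-\lambda}}{\epsilon} T + o(kL) .
\end{equation}
This is trivial if $|\A| \leq n/L$, so assume that $|\A| > n/L$.

\emph{Step 2: Conditioning on a rare event.} Let
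\[ M = \lfloor (1 - 1/L)\, \epsilon p |\A| \rfloor = \Omega(k/L), \]
and let $X_1, \dots, X_M$ be independent and uniform on $\A$, independent of $S$. The set $S' \cap \A$ can be generated by a $\mathrm{Poisson}(\epsilon p |\A|)$ number of such draws, and this number is at least $M$ with high probability. So if $F$ is the event that DD fails on the defective set
\begin{equation} \label{real}
  S \cup \{X_1, \dots, X_M\},
\end{equation}
then $\PP(F) \to 0$ by monotonicity.

Let $\QQ$ be the law under which the $X_j$ are as before, but $S$ is drawn conditionally on $E_{X_1}$. We show that $\QQ(F) \to 0$ too. (Transferring a property between a uniform and a planted model is a familiar device in random constraint satisfaction \cite{AC}.)

Put $\ell_i = \mathbf 1_{E_i}/\PP(E_i)$, a function of $S$ with mean $1$. By Lemma \ref{cover}, for large $n$ and every $i \in \A$ we have $\ell_i \leq k^{1-\delta}$, and so $\Var \ell_i \leq k^{1-\delta}$. The density of $\QQ$ with respect to $\PP$ is $\ell_{X_1}$. Let $\bar\ell = M^{-1} \sum_j \ell_{X_j}$. Since $F$ is symmetric in the $X_j$,
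\[ \QQ(F) = \EE\big[\bar\ell\, \mathbf 1_F\big] \leq \PP(F) + \big(\EE(\bar\ell - 1)^2\big)^{1/2} . \]
Separating the diagonal and off-diagonal terms,
\[ \EE(\bar\ell - 1)^2 \leq \frac{k^{1-\delta}}{M} + \frac{1}{|\A|^2} \Var \sum_{i \in \A} \ell_i . \]
Now $\ell_i$ depends only on the items that share a test with $i$, and each item shares a test with at most $\Delta = 2L^4/p$ items. Expand each $\ell_i$ in the orthonormal product basis for the indicators of $S$. Each nonconstant basis function occurs in at most $\Delta$ of these expansions. So the Cauchy--Schwarz inequality gives
\[ \Var \sum_{i \in \A} \ell_i \leq \Delta \sum_{i \in \A} \Var \ell_i \leq \Delta |\A| k^{1-\delta} . \]
Therefore $\EE(\bar\ell - 1)^2 = O(L^5 k^{-\delta})$, and $\QQ(F) \to 0$.

\emph{Step 3: Hiding the remaining tests.} We now work under $\QQ$. Write $S_1 = S$. For each $j \geq 2$, draw an auxiliary set $S_j$ from the original law of $S$ conditioned on $E_{X_j}$, in such a way that the pairs $(X_1,S_1), \dots, (X_M,S_M)$ are independent and identically distributed. The defective set is still \eqref{real}. The auxiliary sets are used only to define
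\[ N = \bigcup_{j=1}^M \big( \T(X_j) \setminus \T(S_j) \big) . \]
Every test in $V = \T(S_1) \cup N$ is positive, and $\T(X_1) \subseteq V$.

If DD succeeds, let $\tau$ be the first private test of $X_1$; otherwise let $\tau$ be the first test. Any item whose tests all lie in $V$ is a possible defective. So, when DD succeeds, $X_1$ is the only item of $\tau$ whose tests all lie in $V$. By Fano's inequality, $H(X_1 \mid S_1, N, \tau) = o(L)$. Since $H(X_1) = \ln|\A| \geq \ln n - o(L)$ and $H(\tau) \leq \ln T \leq \ln k + o(L)$, we obtain
\begin{equation} \label{fano}
  \ln \frac nk \leq I(X_1; S_1) + I(X_1; N \mid S_1) + o(L) .
\end{equation}

Let $\overline W$ be the average of $W_i$ over $\A$. Mutual information is at most the average divergence of the conditional laws from any fixed law. Taking this to be the original law of $S$, Lemma \ref{cover} gives
\begin{equation} \label{first}
  I(X_1; S_1) \leq \frac{1}{|\A|} \sum_{i \in \A} \ln \frac{1}{\PP(E_i)} \leq \Gamma\, \overline W + o(L) .
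\end{equation}

For the other term, let $\mathbf S = (S_1, \dots, S_M)$. Given $S_1$, the item $X_1$ is independent of $S_2, \dots, S_M$. Given $\mathbf S$, the $X_j$ are independent. Also $N$ is a symmetric function of the pairs $(X_j,S_j)$. Hence
\begin{align*}
  I(X_1; N \mid S_1) &\leq I(X_1; N \mid \mathbf S) = \frac1M \sum_{j=1}^M I(X_j; N \mid \mathbf S) \\
   &\leq \frac1M\, I(X_1, \dots, X_M; N \mid \mathbf S) \leq \frac{H(N)}{M} .
\end{align*}
Comparing the law of $N$ with the law on sets of tests proportional to $\ee^{-\lambda |N|}$ gives $H(N) \leq \lambda\, \EE|N| + T\ln(1 + \ee^{-\lambda})$. By the definition of the events $E_i$, we have $\EE|N| \leq M(\alpha \overline W + g)$. Thus
\begin{equation} \label{second}
  I(X_1; N \mid S_1) \leq \lambda\alpha\, \overline W + \frac{T\ee^{-\lambda}}{M} + o(L) .
\end{equation}
Substitute \eqref{first} and \eqref{second} into \eqref{fano}, and multiply by $p|\A|$. Since $p|\A| \sim M/\epsilon$, this proves \eqref{low}.

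\emph{Step 4: Conclusion.} Adding \eqref{high} and \eqref{low} and using \eqref{sumW},
\[ k \ln \frac nk \leq \bigg( \frac{G}{(1-2\delta)(1-\epsilon)} + \frac{\ee^{-\lambda}}{\epsilon} \bigg) T + o(kL) . \]
Let $n \to \infty$ and then $\delta \to 0$. The minimum over $\epsilon$ of $G/(1-\epsilon) + \ee^{-\lambda}/\epsilon$ is $(\sqrt G + \ee^{-\lambda/2})^2$. Since $\ln \binom nk \sim k \ln(n/k)$, we have \eqref{newbd}.
\end{IEEEproof}

The private test was used only to pick out $X_1$ at a cost of $\ln k + o(L)$ nats. So \eqref{newbd} also bounds the rate of any sequence of designs that leaves at most $k^{1+o(1)}$ possible defectives with high probability. This property is also monotone, and we can take $\tau$ to be the position of $X_1$ in the list of items whose tests all lie in $V$.

\subsection{Comparison with the capacity}

\begin{IEEEproof}[Proof of the rest of Theorem \ref{ddthm}]
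Write $q = \ee^{-u}$. In the power series for $-\ln(1 - (1-z)q)$, bound $(1-z)^j$ by $(1-z)^2$ for $j \geq 2$. This gives
\[ -\ln\big(1 - (1-z)q\big) \leq -(1-z)^2 \ln(1-q) + z(1-z)q . \]
Since $-u \ln(1-q) \leq \ln^2 2$ and $uq \leq 1/\ee$,
\begin{equation} \label{gammabd}
  \Gamma(\alpha) \leq \max_{0 < z \leq 1} \Big\{ (1-z)^2 \ln^2 2 + \frac{z(1-z)}{\ee} + \alpha \ln z \Big\} .
\end{equation}
For $\alpha < 1/\ee$, the maximum is attained at the smaller root of the quadratic
\[ 2(\ln^2 2 - \ee^{-1}) z^2 - (2\ln^2 2 - \ee^{-1}) z + \alpha = 0 . \]

Let $1/3 \leq \theta < 1/2$, so that $1 < \beta \leq 2$. By \eqref{cap}, we must show that $R^*_{\mathrm{DD}} < 1$ and that $R^*_{\mathrm{DD}} < \beta \ln 2$.

For the first, take $\alpha = 0.049$ and $\lambda = 6.3$. The root is $z \approx 0.0854$, which gives $\Gamma(\alpha) \leq 0.3101$ and $G \leq 0.6202$. So \eqref{newbd} gives $R^*_{\mathrm{DD}} \leq 0.995$.

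For the second, let $\alpha$ be small and put $s = \alpha \ln(1/\alpha)$. Using $1/\ee < \ln^2 2$ twice, \eqref{gammabd} gives
\begin{align*}
  \Gamma(\alpha) &\leq \max_{z > 0} \big\{ (1-z)\ln^2 2 + \alpha \ln z \big\} \\
   &= \ln^2 2 - \alpha \ln \frac{\ee \ln^2 2}{\alpha} \leq \ln^2 2 - s .
\end{align*}
Take $\lambda = 2\ln(1/\alpha)$, so that $\Gamma(\alpha) + \lambda\alpha \leq \ln^2 2 + s$. Note that $(\beta-1)/(\beta+1) = 1 - 2\theta$. So if $s \leq (1-2\theta)\ln^2 2$, then $G \leq \beta(\ln^2 2 - s)$, and
\begin{equation} \label{small}
  R^*_{\mathrm{DD}} \ln 2 \leq \beta(\ln^2 2 - s) + O(\alpha),
\end{equation}
with an absolute implied constant. As $\alpha \to 0$ we have $\alpha = o(s)$, so the right-hand side is below $\beta \ln^2 2$ for small enough $\alpha$.

Finally, for $\theta$ near $1/2$, choose the small $\alpha$ with $s = (1-2\theta)\ln^2 2$. Then \eqref{small} reads
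\[ R^*_{\mathrm{DD}} - \ln 2 \leq (1 + o(1))(1-2\theta)\ln 2 . \]
Since $C - \ln 2 = (1-2\theta)(\ln 2)/\theta$ in this range, \eqref{half} follows.
\end{IEEEproof}

\section{Algorithms that are almost optimal\\on every design for $\theta > 1/2$}

We now fix a design and ask how much any algorithm can learn from it beyond what DD learns.

\subsection{Undetermined items}

\begin{definition}
An item is \emph{undetermined} if it is a possible defective but not a definite defective.
\end{definition}

\begin{theorem} \label{mainthm}
Let $\theta \in (0,1)$. Suppose that, on a design with $T \leq n$ tests, some detection algorithm (which may know $k$) has error probability $P_{\mathrm e}$. Then, with probability at least $1 - 9P_{\mathrm e} - o(1)$, the number of undetermined items is
\[ O\Big( \frac nk \ln^4 n \Big) . \]
The $o(1)$ term and the implied constant do not depend on the design.
\end{theorem}

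The bound is $o(k)$ precisely when $\theta > 1/2$. The theorem can be seen as a small-error counterpart of the fact that separable matrices are disjunct for one fewer defective \cite{KS}.

An item $i$ is \emph{disguised} if each of its tests contains a defective other than $i$. A disguised nondefective is an \emph{intruder}, so the possible defectives are the defectives and the intruders. Exchanging a disguised defective for an intruder is the basis of the lower bounds on $T$ in \cite{linear,CGHL2,MS}. We use the same exchange to bound the number of intruders.

We must also limit the damage that one intruder can do, although it may be in very many tests. Say that a defective $j$ \emph{supports} an intruder $i$ if $j$ is the only defective in some test of $i$. The next lemma is an encoding argument, similar in spirit to sensitivity bounds for CNF formulas \cite{boppana}.

\begin{lemma} \label{support}
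There is an integer $m = O(L^2)$ such that the following holds for every design with $T \leq n$. If the defective set is uniformly random of size $k' \in [k/2,k]$, then with probability $1 - O(n^{-2})$ every intruder has fewer than $m$ supporters.
\end{lemma}

\begin{IEEEproof}
Call a test \emph{small} if it has at most $w = 10Ln/k$ items. Any other test contains at least $5L$ defectives on average. By the Chernoff bound for the hypergeometric distribution, with probability $1 - O(n^{-3})$ all such tests contain at least two defectives. So we need only consider support through small tests.

Fix an item $i$ and let $s = \lceil 3L \rceil$. We count pairs $(\K', J)$ in which $i$ is an intruder for the defective set $\K'$ of size $k'$, and $J$ is a set of $s$ defectives that support $i$ through small tests. Starting from $\K' \setminus J$, restore the items of $J$ one at a time. While any is missing, some small test of $i$ is negative. The first such test must contain a missing item, since $i$ is an intruder for $\K'$. Hence the next item can be specified in at most $w$ ways, and there are at most $\binom{n}{k'-s} w^s$ pairs.

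So, for large $n$, the probability that $i$ is an intruder with at least $m$ such supporters is at most
\[ \frac{\binom{n}{k'-s} w^s}{\binom{n}{k'}\binom ms} \leq \bigg( \frac{wk}{n-k} \cdot \frac sm \bigg)^s \leq \bigg( \frac{11Ls}{m} \bigg)^s . \]
For $m = \lceil 11 \ee L s \rceil$ this is at most $n^{-3}$. A union bound over $i$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{mainthm}]
Let $D$ be the event that some defective is disguised, and let $Z$ be the number of intruders.

We first bound $\PP(D)$. If $D$ occurs and $Z \geq 1$, exchanging a disguised defective for an intruder gives another set of size $k$ with the same outcomes. All sets of size $k$ with these outcomes are equally likely, so $\PP(D,\, Z \geq 1) \leq 2P_{\mathrm e}$. If $D$ occurs and $Z = 0$, remove a disguised defective. The result is a set of size $k-1$ whose possible defectives are exactly $\K$. There are therefore at most $\binom{n}{k-1} = o\big(\binom nk\big)$ such sets $\K$. Thus
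\begin{equation} \label{disg}
  \PP(D) \leq 2P_{\mathrm e} + o(1) .
\end{equation}

Next we bound $Z$. Let $r = \lfloor k/(8m) \rfloor$. Remove $r$ uniformly random defectives one at a time, giving $\K = \K_k \supset \dots \supset \K_{k-r}$, where $\K_j$ is uniform of size $j$. Call the removal from $\K_j$ \emph{good} if every intruder for $\K_j$ has fewer than $m$ supporters. By Lemma \ref{support}, all the removals are good with high probability.

An intruder stops being an intruder only when one of its current supporters is removed. Hence, given $\K$, each of its intruders is lost at a good removal with probability at most $r \cdot 2m/k \leq 1/4$. By Markov's inequality, with probability at least $1/2$ no more than half of them are lost in this way. Writing $Z'$ for the number of intruders for $\K_{k-r}$, we get
\[ \PP(Z' \geq n/r) \geq \tfrac12\, \PP(Z \geq 2n/r) - o(1) . \]
Given $\K_{k-r}$, the removed items form a uniformly random $r$-subset of its complement. If $Z' \geq n/r$, this subset contains an intruder for $\K_{k-r}$ with probability at least $1 - \ee^{-1}$. Such an item is a disguised defective of $\K$. Together with \eqref{disg}, this gives
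\[ \PP(Z \geq 2n/r) \leq \frac{4P_{\mathrm e}}{1 - \ee^{-1}} + o(1) \leq 7P_{\mathrm e} + o(1) . \]

So, with probability at least $1 - 9P_{\mathrm e} - o(1)$, no defective is disguised, $Z < 2n/r$, and every intruder has fewer than $m$ supporters. On this event, each defective is the only defective in some test. If the defective is undetermined, that test also contains an intruder, which the defective supports. So at most $mZ$ defectives are undetermined, and the total number of undetermined items is at most $(m+1)Z = O(L^4 n/k)$.
\end{IEEEproof}

\subsection{SCOMP and linear programming}

SCOMP \cite{ABJ} begins with the definite defectives and greedily adds possible defectives until each positive test contains a chosen item. The LP approach \cite{mal,aldridge} gives the items nonnegative values of least total, subject to the values summing to at least $1$ in each positive test and to $0$ in each negative test. We allow any rounding rule that includes the items of value at least $1$ and excludes those of value $0$.

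\begin{corollary} \label{cor}
Let $\theta > 1/2$. Take any sequence of designs with $T \leq n$ on which some algorithm recovers $\K$ with high probability. Then, with high probability, each of DD, SCOMP and LP misclassifies $O((n/k)\ln^4 n) = o(k)$ items.
\end{corollary}

\begin{IEEEproof}
By Theorem \ref{mainthm}, it is enough to check that only undetermined items can be misclassified. For DD and SCOMP this holds by definition. For LP, as observed in \cite{aldridge}, the constraints force an item in a negative test to have value $0$. They therefore force an item with a private test to have value at least $1$.
\end{IEEEproof}

On such designs, one can also finish exactly by testing the $o(k)$ undetermined items individually in a second stage.

\subsection{Sharpness}

Form $h \leq n/3$ disjoint triples of items. Give each triple $\{a,b,c\}$ the two tests $\{a,c\}$ and $\{b,c\}$, and test all other items individually. If $h = o(n^2/k^2)$, then with high probability no triple contains two defectives, and $\K$ can be read off from the outcomes. However, if $c$ is defective then $a$ and $b$ are possible defectives, so DD misses $c$. Provided $hk/n \to \infty$, DD misses $(1+o(1))hk/n$ defectives with high probability.

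For $\theta > 1/2$, take $h = \lfloor n^2/(k^2 L) \rfloor$. Then DD misses about $n/(kL)$ defectives. So the bound in Theorem \ref{mainthm} is best possible up to logarithmic factors, and Corollary \ref{cor} cannot be strengthened to exact recovery by DD.

For $\theta < 1/2$, take $h = \lfloor n/3 \rfloor$. Exact recovery is then possible, but DD misses about a third of the defectives. So the threshold $1/2$ in Corollary \ref{cor} cannot be lowered.

\end{document}
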